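# Minimum-Norm Split Feasibility Classifiers with Radbas Nodes Fall to Chance Level at Every Width under Label Noise in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Split feasibility algorithms are applied to classification by requiring an extreme learning machine to reproduce the training labels with output weights in an $\ell_1$ or $\ell_1$-$\ell_2$ ball. Strong convergence theorems then identify their limit as the minimum-norm solution. We determine how well this solution classifies. Suppose that the inputs have a bounded density on a cube of fixed dimension, that both labels are possible at almost every input, and that the hidden parameters are drawn from bounded densities on bounded sets. For the Radbas and sine activations, we prove that the test sensitivity, specificity and accuracy of the minimum-norm solution, whenever it exists, tend to $1/2$ as the sample grows. This holds for every number of hidden nodes and all regularization parameters, however small the label noise. For the sigmoid, it holds when the scale of the input weights tends to zero. If the equations are replaced by margin inequalities, then the limiting test error of sufficiently wide networks tends to zero with the Bayes error. We prove the same dichotomy for the Gaussian kernel with fixed or slowly decreasing bandwidth.

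**MSC:** 47J25, 68T05, 41A05, 52B05

**Keywords:** Split feasibility problem; Minimum-norm solution; Extreme learning machine; Catastrophic overfitting; Classification problem

## 1. Introduction

Let $\mathcal C$ and $\mathcal Q$ be nonempty closed convex subsets of two real Hilbert spaces, and let $\mathsf H$ be a bounded linear operator between these spaces. The split feasibility problem (SFP) of Censor and Elfving [7] asks for a point of

$$\Omega=\{\beta\in\mathcal C:\ \mathsf H\beta\in\mathcal Q\}.\tag{1.1}$$

Byrne [6] solved it by the $\mathcal{CQ}$ algorithm. Yang [23] replaced the projections by projections onto half-spaces, and López et al. [15] removed the need to know $\|\mathsf H\|$. Ahmad and Kumam [1] added alternated inertia and a three-term direction, and gave a theorem of strong convergence to the minimum-norm solution $P_\Omega0$.

A prominent application is medical diagnosis with the extreme learning machine (ELM) of Huang et al. [13]. Given data $(X_i,Y_i)\in[0,1]^d\times\{\pm1\}$, $i\le n$, one draws $N$ hidden nodes at random and predicts by the sign of

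$$f_\beta(x)=\sum_{j=1}^N\beta_jh_j(x),\qquad h_j(x)=F\big(s\langle\omega_j,x\rangle+b_j\big).$$

Here $F$ is the activation and $s>0$ is the scale of the input weights. Following Suantai et al. [21], who treated the $\ell_1$ constraint, training is posed in [1] as problem (1.1) with

$$\mathsf H=(h_j(X_i)),\qquad \mathcal C=\{\beta:\lambda\|\beta\|_1+\gamma\|\beta\|_2^2\le\mu\},\qquad \mathcal Q=\{\mathsf T\},\tag{1.2}$$

where $\mathsf T=(Y_1,\dots,Y_n)$, $\lambda,\gamma\ge0$ and $\mu>0$. The activations used there are the sigmoid and the Radbas function $e^{-t^2}$. The convergence theory describes the limit of the iteration, but generalization is assessed only by experiment. This leaves a basic question: *Does the point to which these algorithms converge classify new data well?*

Learning theory gives partial information. The test error of an interpolating model often peaks near $N=n$ and falls again for larger $N$ [2]. Holzmüller [11] proved a distribution-free lower bound of order $n/(N+1-n)$ on the excess squared error, which disappears as the width grows. In fixed dimension, interpolation with Sobolev-type norms has an excess regression risk bounded away from zero [10, 14, 19], and classification losses are left for future work in [14]. Mallinar et al. [16] call overfitting *catastrophic* if the squared risk diverges or, in classification, if the accuracy tends to chance level. They and Medvedev et al. [18] obtain divergence of the squared risk for the Gaussian kernel from a non-rigorous Gaussian design ansatz. Even a divergent squared risk does not determine the sign of the prediction.

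We answer the question in the negative, for fixed $d$ and $n\to\infty$, under Assumptions 3.1 and 3.2 below. The results cover Radbas and sine nodes at every fixed scale $s$, and sigmoid nodes at small scales.

- For the model (1.2), sensitivity and specificity tend to $1/2$ on the region where both labels are possible (Theorem 3.9). For the sigmoid this limit requires $s\to0$. The width is arbitrary, and $\lambda,\gamma,\mu$ may depend on the data. Thus the test error has no second descent on that region.
- For $\mathcal Q=\{t:Y_it_i\ge1,\ i\le n\}$, the test error is at most $2\theta\log_2(2e/\theta)$ with high probability, provided that $2^dR^*<\theta<1$ and $N\ge\theta n$ (Theorem 3.10). Here $R^*$ is the Bayes error.

Both models classify every training point correctly, so the failure comes from the equality constraints. The main step is to show that, at any width, the minimum-norm solution of (1.2) is uniformly close to a space of dimension barely larger than $n$. A count of the faces of a polytope then shows that interpolants from such a space have balanced signs.

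## 2. Preliminaries

Throughout, $d$ is fixed and $m=(d!\,n)^{1/d}$. We write $\mathcal P_M$ for the polynomials of degree at most $M$ in $d$ variables, and $D_M=\dim\mathcal P_M$. For integers $M\ge1$ and fixed $u>0$,

$$M^d/d!\le D_M\le(d+1)^M,\qquad D_{\lfloor um\rfloor}=(u^d+o(1))n.$$

For a polynomial $q$, let $\|q\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative and dominates the supremum norm $\|q\|_\infty$ on $[0,1]^d$. A statement holds *with high probability* (w.h.p.) if it holds on events whose probabilities tend to one as $n\to\infty$.

**Lemma 2.1.** *Let $Z$ have a bounded density on $[-1,1]^d$. There is $c\in(0,1]$ such that, for all integers $M\ge1$, all $q\in\mathcal P_M$ and all $t>0$,*

$$\mathbb P\big(|q(Z)|<(ct)^M\|q\|\big)\le t.$$

*Proof.* Let $B=[-1,1]^d$. The Remez inequality of Brudnyi and Ganzburg [5] states that

$$\sup_B|q|\le(4d|B|/|E|)^M\sup_E|q|$$

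for every measurable $E\subset B$ of positive volume. The expansion of $q$ in products of Chebyshev polynomials has $D_M$ terms. Each coefficient is at most $2^d\sup_B|q|$ in modulus, and each product has norm at most $3^M$. Hence $\|q\|\le C^M\sup_B|q|$ with $C=C(d)$. Apply these two bounds to the sublevel set in the statement and use the bound on the density. ∎

**Lemma 2.2** (Upper Bound Theorem, see [17]). *A simplicial $r$-dimensional polytope with at most $r+\ell$ vertices has at most*

$$\binom{\lfloor r/2\rfloor+\ell}{\ell}+\binom{\lceil r/2\rceil-1+\ell}{\ell}\le2\prod_{i=1}^{\ell}\frac{r/2+i}{i}$$

*facets.*

**Lemma 2.3** (see [4]). *Let $g$ range over a vector space of measurable functions of dimension at most $V$, where $1\le V\le n$. The probability that some set $\{g\le0\}$ of probability greater than $r$ contains none of $n$ independent sample points is at most $2(2en/V)^V2^{-rn/2}$.*

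**Remark 2.4.** A nonzero real analytic function on $\mathbb R^d$ vanishes only on a null set. By induction, the evaluations at $n$ independent points with densities are almost surely linearly independent on any space of such functions of dimension at least $n$.

## 3. Minimum-norm solution and its generalization analysis

The width $N=N_n$ and the scale $s=s_n$ are deterministic and may depend on $n$. The activation and all distributions are fixed.

**Assumption 3.1.**

(A1) The pairs $(X_i,Y_i)$ are independent copies of $(X,Y)\in[0,1]^d\times\{\pm1\}$, and $X$ has a bounded density.

(A2) The pairs $(\omega_j,b_j)$ are independent copies of $(\omega,b)$ and are independent of the data. The variables $\omega\in[-1,1]^d$ and $b\in[-1,1]$ are independent and have bounded densities.

**Assumption 3.2.** The activation $F$ is real analytic on $\mathbb R$. There is $a\ge0$ such that the functions $G_k=(k!)^{a-1}F^{(k)}$ satisfy the following conditions.

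(B1) For some $K\ge1$, we have $|G_k|\le K^{k+1}$ on $[-1,1]$ for all $k\ge0$.

(B2) For each $t>0$ there is $c\in(0,1]$ such that $\mathbb P(|G_k(b)|<c^{k+1})\le t$ for all $k\ge0$.

These assumptions are in force throughout this section. Proposition 4.1 verifies Assumption 3.2 with $a=1$ for the sine, $a=1/2$ for Radbas and $a=0$ for the sigmoid.

We use $\mathsf P$ and $\mathsf E$ for probability and expectation over a fresh pair $(X,Y)$, with the data and nodes fixed. Put

$$\pi_y(x)=\mathsf P(Y=y\mid X=x),\qquad \mathcal X_\eta=\{\min(\pi_1,\pi_{-1})>\eta\},\qquad R^*=\mathsf E\min(\pi_1,\pi_{-1})(X).$$

Thus $\mathcal X_0$ is the region where both labels are possible. When $\mathsf P(X\in\mathcal X_0)>0$, define

$$\Delta(f)=\max_{y=\pm1}\Big|\mathsf P\big(yf(X)>0\mid Y=y,\ X\in\mathcal X_0\big)-\tfrac12\Big|.$$

The sensitivity, specificity and accuracy of $f$ on $\mathcal X_0$ all lie within $\Delta(f)$ of $1/2$.

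**Definition 3.3.** A vector $\beta\in\mathbb R^N$ is *economical for* $\mathcal Q$ if $\mathsf H\beta\in\mathcal Q$ and

$$\|\beta\|_1\le n\sqrt N\,\min\{\|\beta'\|_2:\ \mathsf H\beta'\in\mathcal Q\}.$$

This notion lets us treat all regularization parameters at once.

**Lemma 3.4.** *Let $n\ge2$, let $\mathcal C$ be as in (1.2), let $\mathcal Q$ be closed and convex, and suppose that $\Omega\ne\emptyset$. Every $\beta\in\Omega$ with $\|\beta\|_2\le2\|P_\Omega0\|_2$ is economical for $\mathcal Q$.*

*Proof.* Let $\beta'$ attain the minimum in Definition 3.3. If $\beta'\in\mathcal C$, then $\beta'=P_\Omega0$ and $\|\beta\|_1\le2\sqrt N\|\beta'\|_2$. Otherwise,

$$\lambda\|\beta\|_1+\gamma\|\beta\|_2^2<\lambda\|\beta'\|_1+\gamma\|\beta'\|_2^2.$$

Hence $\|\beta\|_1<\|\beta'\|_1$ or $\|\beta\|_2<\|\beta'\|_2$. Either inequality gives $\|\beta\|_1\le\sqrt N\|\beta'\|_2$. ∎

The next lemma constructs Lagrange polynomials of nearly minimal degree and norm $e^{O(m)}$. A direct union bound in Lemma 2.1 gives only $e^{O(m\log m)}$, which is too large for our purpose.

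**Lemma 3.5.** *Let $0<\kappa\le1$ and $u>\kappa^{1/d}$. There is $C$ such that the following holds w.h.p. For every $I\subset\{1,\dots,n\}$ with $|I|\le\kappa n$ and every index $i\notin I$, some $L\in\mathcal P_{\lfloor um\rfloor}$ satisfies*

$$L(X_i)=1,\qquad L(X_j)=0\quad(j\in I),\qquad\|L\|\le e^{Cm}.$$

*Proof.* **Step 1: volumes of all subsets.** For $1\le\ell\le n$, let $M(\ell)$ be the least positive integer $M$ with $D_M\ge\ell$. Then

$$M(\ell)\le m(\ell/n)^{1/d}+1\le2m(\ell/n)^{1/d}.\tag{3.1}$$

For an index set $J$ of size $\ell$, put $M=M(\ell)$ and $\Phi(x)=D_M^{-1/2}(x^\alpha)_{|\alpha|\le M}$. Note that $\|\Phi(x)\|_2\le1$ on the cube. Let $\operatorname{vol}J$ be the volume of the parallelotope spanned by the $\Phi(X_j)$, $j\in J$. It equals $\delta_1\cdots\delta_\ell$, where $\delta_k$ is the distance of the $k$th vector from the span of its predecessors.

Given the predecessors, choose a unit vector $\xi$ orthogonal to them. The polynomial $\langle\xi,\Phi(\cdot)\rangle$ has norm at least $(d+1)^{-M}$. By Lemma 2.1, the conditional probability that $\delta_k^{1/M}<ct/(d+1)$ is at most $t$. So the conditional expectation of $\delta_k^{-1/(2M)}$ is bounded by a constant $C_0\ge1$, and

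$$\mathbb E(\operatorname{vol}J)^{-1/(2M)}\le C_0^\ell.$$

By Markov's inequality and $\binom n\ell\le(en/\ell)^\ell$, the bounds

$$(\operatorname{vol}J)^{-1/(2M)}\le\big(C_0(en/\ell)^2\big)^\ell$$

hold for all nonempty $J$, except with probability at most $\sum_{\ell=1}^n(\ell/en)^\ell$. This sum tends to zero by dominated convergence. Using (3.1), we obtain w.h.p.

$$\log\frac1{\operatorname{vol}J}\le C_1\ell m(\ell/n)^{1/(2d)}\quad\text{for all }J\text{ with }|J|=\ell\ge1.\tag{3.2}$$

Also, w.h.p. the first coordinates of the $X_j$ are pairwise at least $n^{-3}$ apart. We work on these two events.

**Step 2: partition into well-conditioned groups.** Fix $\vartheta\in(0,1/2]$ with $\kappa^{1/d}/(1-\vartheta^{1/d})<u$. Given $J$ of size $\ell$, put

$$\Lambda=C_1m(\ell/n)^{1/(2d)}/\vartheta.$$

Keep $\Phi$ fixed, and repeatedly delete a vector whose distance from the span of the other remaining vectors is less than $e^{-\Lambda}$. Each deletion multiplies the volume by more than $e^\Lambda$, and the volume never exceeds one. By (3.2), at most $\vartheta\ell$ indices are deleted.

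Let $S$ be the set that remains. The dual basis of its vectors gives polynomials $l_j\in\mathcal P_{M(\ell)}$, $j\in S$, with

$$l_j(X_{j'})=\mathbf 1_{\{j=j'\}}\quad(j'\in S),\qquad\|l_j\|\le e^\Lambda.$$

Apply this procedure to $I$, then to the set of deleted indices, and so on. The successive sets have sizes at most $\kappa n,\vartheta\kappa n,\vartheta^2\kappa n,\dots$. We obtain a partition of $I$ into $R\le1+\log_2n$ groups $S_r$, with degrees $M_r$ and thresholds $\Lambda_r$ satisfying

$$\sum_rM_r\le\frac{\kappa^{1/d}m}{1-\vartheta^{1/d}}+R,\qquad\sum_r\Lambda_r\le C_2m.$$

**Step 3: multiplication.** For each $r$, the polynomials $l_j$, $j\in S_r$, and $1-\sum_{j\in S_r}l_j$ add up to one. So one of them, say $q_r$, satisfies $|q_r(X_i)|\ge1/(n+1)$. It has norm at most $(n+1)e^{\Lambda_r}$ and vanishes at all but at most one of the points indexed by $S_r$.

The product $\prod_rq_r/q_r(X_i)$ therefore equals one at $X_i$ and vanishes at all but at most $R$ of the points indexed by $I$. For each exceptional $X_j$, multiply by the affine function of the first coordinate that equals one at $X_i$ and zero at $X_j$. Its norm is at most $2n^3$.

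For large $n$, the resulting polynomial has degree at most $\sum_rM_r+R\le um$ and norm at most $e^{C_2m+O(\log^2n)}\le e^{Cm}$. ∎

We next compare networks with polynomials. The bounds do not depend on the width.

**Lemma 3.6.** *Let $0<u<v$, $w>v^d$ and $\Gamma>0$, and put $M_1=\lfloor um\rfloor$, $M_2=\lfloor vm\rfloor$. There is $c_0>0$ with the following property. If $s\le c_0n^{a/d}$ and $N\ge wn$, then there are numbers $B_n$ with*

$$\log B_n=M_1\log(m^a/s)+O(m)\tag{3.3}$$

*such that w.h.p. both statements below hold.*

*(i) For every $q\in\mathcal P_{M_1}$ there is $\beta$ with $\|f_\beta-q\|_\infty\le e^{-\Gamma m}\|q\|$ and $\sqrt N\|\beta\|_2\le B_n\|q\|$.*

*(ii) For every $\beta$ there is $p\in\mathcal P_{M_2}$ with $\|f_\beta-p\|_\infty\le e^{-\Gamma m}\|\beta\|_1/B_n$.*

*Proof.* **Step 1: Taylor expansion.** Put $A_k=s^k(k!)^{-a}$ and $\rho=s/(M_1+1)^a\le c_0u^{-a}$. Take $c_0$ so small that $Kd\rho\le1/2$ and $(2e)^a\rho\le1$. The sequence $(A_k)$ is log-concave, $A_0=1$, and $A_{M_1}\le((2e)^a\rho)^{M_1}\le1$. Moreover, $A_{k+1}\le\rho A_k$ for $k\ge M_1$. Hence

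$$\min_{k\le M_1}A_k=A_{M_1},\qquad\sum_{k>M_2}A_kK^{k+1}d^k\le A_{M_1}\tau_n,\qquad\tau_n:=K(Kd)^{M_2}\rho^{M_2-M_1}.\tag{3.4}$$

By (B1) and analyticity, on the cube we have

$$h_j(x)=\sum_\alpha A_{|\alpha|}\psi^j_\alpha x^\alpha,\qquad\psi^j_\alpha=G_{|\alpha|}(b_j)\frac{|\alpha|!}{\alpha!}\,\omega_j^\alpha.$$

The part of degree $k$ is bounded by $A_kK^{k+1}d^k$. So the Taylor polynomial $p\in\mathcal P_{M_2}$ of $f_\beta$ satisfies

$$\|f_\beta-p\|_\infty\le A_{M_1}\tau_n\|\beta\|_1.\tag{3.5}$$

**Step 2: one block of nodes.** Let $D=D_{M_2}$ and $\psi^j=(\psi^j_\alpha)_{|\alpha|\le M_2}\in\mathbb R^D$. Fix $\varepsilon\in(0,1)$ with $(1+\varepsilon)v^d<w$. For large $n$, the number $J=\lceil(1+\varepsilon)D\rceil$ is at most $\min(N,2D)$.

Let $\xi\in\mathbb R^D\setminus\{0\}$, and choose $\alpha$ with $|\xi_\alpha|=\|\xi\|_\infty$. Given $b_j$, the expression $\langle\xi,\psi^j\rangle$ is a polynomial in $\omega_j$ of degree at most $M_2$ and norm at least $\|\xi\|_\infty|G_{|\alpha|}(b_j)|$. By (B2) and Lemma 2.1, for every $t>0$ there is $C_3$, independent of $n$, $s$ and $\xi$, such that

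$$\mathbb P\big(|\langle\xi,\psi^j\rangle|<e^{-C_3m}\|\xi\|_\infty\big)\le t.\tag{3.6}$$

In particular, $\langle\xi,\psi^j\rangle\ne0$ almost surely, so any $D$ of the $\psi^j$ are almost surely linearly independent. From now on take $t=16^{-1/\varepsilon}$.

For a block of $J$ nodes, consider the bounded polytope

$$\Pi=\{\xi:\ |\langle\xi,\psi^j\rangle|\le1\text{ for all }j\text{ in the block}\}.$$

Call the block *good* if $\|\xi\|_\infty\le e^{C_3m}$ on $\Pi$. Each vertex solves $\langle\xi,\psi^j\rangle=\pm1$ for $D$ indices, and there are at most $2^J2^D\le8^D$ choices of indices and signs. For a fixed choice, the solution is independent of the other $J-D\ge\varepsilon D$ nodes. If its norm exceeds $e^{C_3m}$, then by (3.6) it satisfies their constraints with conditional probability at most $t^{\varepsilon D}=16^{-D}$. So a block is good with probability at least $1-2^{-D}$.

The polar of $\Pi$ is the convex hull of the vectors $\pm\psi^j$. Thus, in a good block, every $\zeta\in\mathbb R^D$ has a representation

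$$\zeta=\sum_j\beta_j\psi^j,\qquad\|\beta\|_1\le e^{C_3m}\|\zeta\|_1.\tag{3.7}$$

**Step 3: averaging over blocks.** Form $\lfloor N/J\rfloor$ disjoint blocks. By Markov's inequality, w.h.p. at least half of them are good, which gives at least $N/(4J)$ good blocks.

For $q=\sum q_\alpha x^\alpha\in\mathcal P_{M_1}$, put $\zeta_\alpha=q_\alpha/A_{|\alpha|}$, with $\zeta_\alpha=0$ for $M_1<|\alpha|\le M_2$. By (3.4), $\|\zeta\|_1\le\|q\|/A_{M_1}$. Average the representations (3.7) over the good blocks. The Taylor polynomial of degree $M_2$ of the resulting $f_\beta$ is $q$. Since the blocks are disjoint,

$$\sqrt N\|\beta\|_2\le B_n\|q\|,\qquad B_n:=2\sqrt J\,e^{C_3m}/A_{M_1}.$$

Stirling's formula gives (3.3). Since $M_2-M_1\ge(v-u)m-1$, a sufficiently small $c_0$ makes $B_nA_{M_1}\tau_n\le e^{-\Gamma m}$ for large $n$. Both claims now follow from (3.5) and $\|\beta\|_1\le\sqrt N\|\beta\|_2$. ∎

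The independence argument in Step 2 applies to every degree and every $s>0$. It shows that $h_1,\dots,h_N$ are almost surely linearly independent. By Remark 2.4, if $N\ge n$, then $\mathsf H$ has rank $n$ almost surely, and (1.2) is solvable for all sufficiently large $\mu$.

We now turn to signs. The proof of the next lemma uses the random sampling idea of Clarkson and Shor [8]. For related uses of the Upper Bound Theorem with probability measures, see Wagner and Welzl [22].

**Lemma 3.7.** *For every $t\in(0,1)$ there are $\varepsilon\in(0,1)$ and $n_0$ with the following property. Let $n\ge n_0$ and $k=\lfloor\varepsilon n\rfloor$, and let $Z_1,\dots,Z_n$ be independent vectors in $\mathbb R^{n+k+1}$ with a common law $\nu$. Let $\mathcal E$ be the event that they are linearly independent and that some $\xi$ orthogonal to all of them satisfies*

$$\nu\{z:\langle\xi,z\rangle>0\}>(1+t)/2.$$

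*Then $\mathbb P(\mathcal E)\le e^{-t^2n/6}$.*

*Proof.* Choose $\varepsilon<t/4$ with $\varepsilon\log(2e/\varepsilon)<t^2/24$. Put $j=\lceil tn/2\rceil$, $r=n+k$ and $\ell=j-k$. For large $n$ we have $1\le k<j\le n$.

Given $n+j$ vectors in $\mathbb R^{r+1}$, call a set of $n$ indices *exposed* if its vectors are linearly independent and some linear functional vanishes on them and is positive on the other $j$ vectors. An exposed set stays exposed under small perturbations. To bound the number of exposed sets, we may therefore assume that any $r+1$ of the vectors are linearly independent.

If an exposed set exists, a small perturbation of its functional is positive on all the vectors. After positive rescaling, they lie in an affine hyperplane, and their convex hull is a simplicial $r$-polytope with at most $r+\ell$ vertices. Every exposed set lies in a facet, and a facet contains $\binom rn$ sets of size $n$.

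Now draw $j$ further independent vectors with law $\nu$. We use symmetry, Lemma 2.2 and the identity $\binom{n+j}r\binom rn=\binom{n+j}n\binom jk$ to get

$$\mathbb P(\{1,\dots,n\}\text{ is exposed})\le2\binom jk\prod_{i=1}^\ell\frac{r/2+i}{r+i}\le2\Big(\frac{2en}k\Big)^k2^{-j}e^{j^2/(2n)}.$$

The left side is at least $\mathbb P(\mathcal E)((1+t)/2)^j$. Since $\log(1+t)\ge2t/3$,

$$\frac1n\log\mathbb P(\mathcal E)\le\varepsilon\log\frac{2e}\varepsilon-\frac{t^2}3+\frac{t^2}8+o(1).$$

The error term does not depend on $\nu$, and the right side is eventually less than $-t^2/6$. ∎

**Lemma 3.8.** *Suppose that $\mathsf P(X\in\mathcal X_0)>0$. For every $\delta>0$ there is $\varepsilon>0$ such that the following holds w.h.p. for any space $V$ of real analytic functions on $\mathbb R^d$ that is independent of the data and has dimension at most $(1+\varepsilon)n$. If $g\in V$, $g(X_i)=Y_i$ for all $i$, and $f$ is measurable with $\|f-g\|_\infty\le1$, then $\Delta(f)\le\delta$. The probability bound is uniform in $V$.*

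*Proof.* Choose $\eta>0$, and then $t\in(0,1)$, such that for $y=\pm1$,

$$\tfrac12\mathsf P(Y=y,X\in\mathcal X_\eta)-\frac t{2\eta}\ge\big(\tfrac12-\delta\big)\mathsf P(Y=y,X\in\mathcal X_0).\tag{3.8}$$

Take $\varepsilon$ and $k$ from Lemma 3.7. By adding polynomials, we may assume that $\dim V=n+k$. Let $\Psi(x)$ be the vector of values of a basis of $V$.

Fix $y,z\in\{\pm1\}$ and put

$$W=\eta\,\frac{\pi_y(X)}{\pi_z(X)}\,\mathbf 1_{\{Y=z,\ X\in\mathcal X_\eta\}}\in[0,1].$$

Attach to each observation an auxiliary random sign $S$ with $\mathsf E(S\mid X,Y)=-W$, and apply Lemma 3.7 to $Z=S\,(\Psi(X),Y)$. The vectors $Z_i$ are almost surely linearly independent by Remark 2.4. Every interpolant $g\in V$ defines a vector $\xi$, orthogonal to all $Z_i$, with

$$\langle\xi,Z\rangle=Sz\,(g(X)-Y).$$

W.h.p. both labels occur in the sample. Then $g$ is nonconstant, so $\mathsf P(g(X)=Y)=0$. Lemma 3.7 shows that, w.h.p., every interpolant satisfies

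$$\mathsf E\big[W\operatorname{sgn}\big(z(g(X)-Y)\big)\big]\ge-t.$$

Where $W>0$ we have $Y=z$, and so $z(g(X)-Y)=zg(X)-1$. Thus $\mathsf E[W\mathbf 1_{\{zg(X)>1\}}]\ge(\mathsf EW-t)/2$. Conditioning on $X$ and dividing by $\eta$ gives

$$\mathsf P\big(Y=y,\ X\in\mathcal X_\eta,\ zg(X)>1\big)\ge\tfrac12\mathsf P(Y=y,X\in\mathcal X_\eta)-\frac t{2\eta}.$$

Since $zg>1$ implies $zf>0$, inequality (3.8) yields

$$\mathsf P\big(zf(X)>0\mid Y=y,\ X\in\mathcal X_0\big)\ge\tfrac12-\delta.$$

This holds w.h.p. for all four pairs $(y,z)$. The events for $z=1$ and $z=-1$ are disjoint, so each also has conditional probability at most $1/2+\delta$. ∎

We can now prove the main result.

**Theorem 3.9.** *Let Assumptions 3.1 and 3.2 hold, and suppose that $\mathsf P(X\in\mathcal X_0)>0$. For every $\delta>0$ there is $c_0>0$ such that, if $s\le c_0n^{a/d}$, then for every sequence of widths $N$, w.h.p.*

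$$\Delta(f_\beta)\le\delta\quad\text{for all }\beta\text{ that are economical for }\{\mathsf T\}.$$

*In particular, this holds for the minimum-norm solution of (1.2), simultaneously for all $\lambda,\gamma,\mu$ with $\Omega\ne\emptyset$.*

*If $s=o(n^{a/d})$ and both labels are possible at almost every input, then the test sensitivity, specificity and accuracy of all these solutions tend uniformly to $1/2$ in probability.*

*Proof.* Take $\varepsilon$ from Lemma 3.8. For those $n$ with $N\le(1+\varepsilon)n$, apply that lemma to the span of the nodes. It remains to treat $N>(1+\varepsilon)n$.

Choose $1<u<v$ with $v^d<1+\varepsilon$. Lemma 3.5, with $\kappa=1$, gives w.h.p. polynomials $L_1,\dots,L_n\in\mathcal P_{\lfloor um\rfloor}$ with

$$L_i(X_j)=\mathbf 1_{\{i=j\}},\qquad\|L_i\|\le e^{Cm}.$$

Apply Lemma 3.6 with $w=1+\varepsilon$ and $\Gamma=2C+1$. This fixes $c_0$.

Let $\beta^i$ be the vector that Lemma 3.6(i) assigns to $L_i$. The matrix with columns $\mathsf H\beta^i$ differs from the identity by at most $e^{(C-\Gamma)m}\le1/(2n)$ in each entry. Its inverse therefore has $\ell_1$ operator norm at most two. Consequently, there is a combination $\beta'=\sum_it_i\beta^i$ with $\sum_i|t_i|\le2n$ such that

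$$\mathsf H\beta'=\mathsf T,\qquad\sqrt N\|\beta'\|_2\le2nB_ne^{Cm}.\tag{3.9}$$

Let $\beta$ be economical. Then $\|\beta\|_1\le2n^2B_ne^{Cm}$, and Lemma 3.6(ii) gives $p\in\mathcal P_{\lfloor vm\rfloor}$ with

$$\|f_\beta-p\|_\infty\le2n^2e^{(C-\Gamma)m}.$$

The polynomial $g=p+\sum_i(Y_i-p(X_i))L_i$ lies in $\mathcal P_{\lfloor vm\rfloor}$ and interpolates the labels exactly. Since $Y_i=f_\beta(X_i)$, for large $n$ we have

$$\|f_\beta-g\|_\infty\le2n^2e^{(C-\Gamma)m}\big(1+ne^{Cm}\big)\le1.$$

Finally, $D_{\lfloor vm\rfloor}\le(1+\varepsilon)n$ for large $n$, so Lemma 3.8 gives $\Delta(f_\beta)\le\delta$. The remaining assertions follow from Lemma 3.4 and the fact that $\delta$ is arbitrary. ∎

The outcome changes if $\{\mathsf T\}$ is replaced by

$$\mathcal Q_+=\{t\in\mathbb R^n:\ Y_it_i\ge1\text{ for all }i\}.$$

The projection onto this set is explicit, so $\mathcal{CQ}$-type algorithms apply to it as well.

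**Theorem 3.10.** *Let Assumptions 3.1 and 3.2 hold, and let $2^dR^*<\theta<1$. There is $c_0>0$ such that, if $s\le c_0n^{a/d}$ and $N\ge\theta n$, then w.h.p. the system $\mathsf H\beta\in\mathcal Q_+$ is solvable and every $\beta$ that is economical for $\mathcal Q_+$ satisfies*

$$\mathsf P\big(Yf_\beta(X)\le0\big)\le2\theta\log_2(2e/\theta).\tag{3.10}$$

*This includes the minimum-norm solution of (1.1) with $\mathcal Q=\mathcal Q_+$ and $\mathcal C$ as in (1.2), whenever it exists.*

*Proof.* Choose $\kappa>R^*$ and $u_0,u,v,\theta'$ with

$$2\kappa^{1/d}<2u_0<u<v,\qquad v^d<\theta'<\theta.$$

Polynomials are dense in $L^1$ of the law of $X$. Approximating twice the Bayes classifier, we find a fixed polynomial $q_0$ with $\mathsf P(Yq_0(X)<1)<\kappa$. W.h.p. the set $I=\{i:Y_iq_0(X_i)<1\}$ has at most $\kappa n$ elements.

For each $i\le n$, Lemma 3.5 gives $L_i\in\mathcal P_{\lfloor u_0m\rfloor}$ of norm at most $e^{Cm}$ that equals one at $X_i$ and vanishes at the points indexed by $I\setminus\{i\}$. Put

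$$q=\sum_{i\in I}Y_iL_i+\big(1+ne^{Cm}\big)\,q_0\sum_{i\notin I}L_i^2.\tag{3.11}$$

For $j\in I$ we have $Y_jq(X_j)=1$. For $j\notin I$ we have $Y_jq(X_j)\ge-ne^{Cm}+(1+ne^{Cm})=1$. For large $n$, moreover, $q\in\mathcal P_{\lfloor um\rfloor}$ and $\|q\|\le e^{C'm}$ for a constant $C'$.

Apply Lemma 3.6 with $w=\theta$ and $\Gamma=C'+1$. Part (i), used for $2q$, gives $\beta'$ with $\mathsf H\beta'\in\mathcal Q_+$ and $\sqrt N\|\beta'\|_2\le2B_ne^{C'm}$. By part (ii), each economical $\beta$ admits $p\in\mathcal P_{\lfloor vm\rfloor}$ with

$$\|f_\beta-p\|_\infty\le2ne^{-m}<1/2.$$

The set $\{(x,y):yp(x)-1/2\le0\}$ contains no training point, and it contains $\{yf_\beta(x)\le0\}$. The functions defining these sets lie in a fixed space of dimension $D_{\lfloor vm\rfloor}+1\le\theta'n$. By Lemma 2.3, (3.10) holds outside a further event of probability at most

$$2(2e/\theta')^{\theta'n}(2e/\theta)^{-\theta n}.$$

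This tends to zero because $x\log(2e/x)$ is increasing on $(0,1)$. ∎

## 4. Applications

We first check the hypothesis on the activation.

**Proposition 4.1.** *Under (A2), Assumption 3.2 holds for the sine and cosine with $a=1$, for Radbas with $a=1/2$, and for the sigmoid with $a=0$.*

*Proof.* For the sine and cosine, each $G_k$ is one of $\pm\sin,\pm\cos$, and both conditions are immediate.

Let $F(t)=e^{-t^2}$. Since $|F(z)|\le e^{(\operatorname{Im}z)^2}$, Cauchy's estimate on a circle of radius $\sqrt k$ gives, for $k\ge1$,

$$|F^{(k)}(t)|/k!\le e^kk^{-k/2}\le e^k(k!)^{-1/2}.$$

This proves (B1). Next, $G_k(t)=\pm e^{-t^2}H_k(t)/\sqrt{k!}$, where $H_k$ is the Hermite polynomial. The lowest nonzero coefficient of $H_k$ has modulus at least $k!/\lfloor k/2\rfloor!\ge\sqrt{k!}$. So Lemma 2.1 gives (B2). The case $k=0$ is clear.

Let $F(t)=1/(1+e^{-t})$. Then $|F|\le1$ on the strip $|\operatorname{Im}z|\le1$, so $|G_k|\le1$. From $F'=F-F^2$, induction shows that $G_k$ is a polynomial in $F$ of degree $k+1$ with leading coefficient $\pm1$. Since $F(b)$ has a bounded density, Lemma 2.1 gives (B2). ∎

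The limit $1/2$ in Theorem 3.9 therefore holds in the following ranges.

| Activation | Scale of the input weights |
|---|---|
| Sine or cosine | $s=o(n^{1/d})$, including every fixed $s$ |
| Radbas | $s=o(n^{1/(2d)})$, including every fixed $s$ |
| Sigmoid | $s=o(1)$ |

For the sigmoid, each prescribed tolerance $\delta$ is also attained at every sufficiently small fixed scale.

**Remark 4.2.** Theorem 3.9 applies to the limit of any algorithm that converges to $P_\Omega0$, such as the limit in [1, Theorem 3.7]. It also applies to any method that starts at zero, is Fejér monotone with respect to $\Omega$, and converges to some $\beta\in\Omega$. Indeed, $\|\beta-P_\Omega0\|_2\le\|P_\Omega0\|_2$, so Lemma 3.4 applies. In both cases $f_\beta(X)\ne0$ almost surely, so the test accuracy of the iterates converges to that of the limit.

We next determine when the Lasso model is solvable. Belkin et al. [3] proved a lower bound exponential in $n^{1/d}$ for the norm of smooth kernel classifiers that fit noisy labels. For the ELM we obtain the exact leading term.

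**Proposition 4.3.** *Let Assumptions 3.1 and 3.2 hold. Suppose that $\mathsf P(X\in\mathcal X_0)=1$, $s=o(n^{a/d})$, and $N\ge wn$ for a fixed $w>1$. Then $\mu_n^*=\min\{\|\beta\|_1:\mathsf H\beta=\mathsf T\}$ satisfies*

$$\frac{\log\mu_n^*}{m\log(m^a/s)}\longrightarrow1\quad\text{in probability}.$$

*Proof.* Note that $\log(m^a/s)\to\infty$. The construction of (3.9) works whenever $1<u<v$ and $v^d<w$. By (3.3), it bounds the ratio by $u+o(1)$ w.h.p.

For the lower bound, apply Lemma 3.6 with $u<v<1$ and $\Gamma=1$. If $\mu_n^*\le B_n$, then $\mathsf T$ is within $e^{-m}$, in each coordinate, of a vector in

$$E=\{(p(X_i))_{i\le n}:\ p\in\mathcal P_{\lfloor vm\rfloor}\}.$$

Let $r=\dim E\le(v^d+o(1))n$. Using only the inputs, select $r$ coordinates that maximize the modulus of the corresponding minor of a basis of $E$. By Cramer's rule, every other coordinate on $E$ is a combination of the selected ones with coefficients of modulus at most one. Since $(r+1)e^{-m}<1$ for large $n$, the selected labels leave at most one possible value for each other label.

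Choose $\eta>0$ with $\mathsf P(X\notin\mathcal X_\eta)<(1-v^d)/2$. W.h.p. at least $(1-v^d)n/3$ unselected inputs lie in $\mathcal X_\eta$. Given the inputs and the selected labels, the other labels then take the required values with probability at most $(1-\eta)^{(1-v^d)n/3}$. Hence $\mu_n^*>B_n$ w.h.p. Let $u$ tend to one in both bounds. ∎

Finally, we treat the Gaussian kernel. In high dimension, label interpolation and the hard-margin support vector machine can coincide [12]. In fixed dimension they behave very differently.

**Theorem 4.4.** *Let (A1) hold. Let $\mathcal H_\sigma$ be the reproducing kernel Hilbert space of $\exp(-\|x-x'\|_2^2/(2\sigma^2))$, where $\sigma=\sigma_n$ is deterministic and $\sigma n^{1/(2d)}\to\infty$.*

*(i) If $\mathsf P(X\in\mathcal X_0)>0$, then the minimum-norm $f\in\mathcal H_\sigma$ with $f(X_i)=Y_i$ for all $i$ satisfies $\Delta(f)\to0$ in probability.*

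*(ii) If $2^dR^*<\theta<1$, then the minimum-norm $f\in\mathcal H_\sigma$ with $Y_if(X_i)\ge1$ for all $i$ has test error at most $2\theta\log_2(2e/\theta)$ w.h.p.*

*Proof.* Put $\varphi(x)=\exp(-\|x\|_2^2/(2\sigma^2))$. For large $n$, we have $e^{-m}\le\varphi\le1$ on the cube. By [20], $\mathcal H_\sigma$ consists of the functions

$$f=\varphi\sum_\alpha c_\alpha x^\alpha\quad\text{with}\quad\|f\|_\sigma^2=\sum_\alpha\alpha!\,\sigma^{2|\alpha|}c_\alpha^2<\infty.$$

Use (3.4) with $s=1/\sigma$, $a=1/2$ and $K=1$. Here $\rho\to0$, so $\tau_ne^{\Gamma m}\to0$ for every fixed $\Gamma$. Since $\alpha!\le|\alpha|!$,

$$\|\varphi q\|_\sigma\le\|q\|/A_{M_1}\qquad(q\in\mathcal P_{M_1}).\tag{4.1}$$

By the Cauchy–Schwarz inequality, $|\sum_{|\alpha|=k}c_\alpha x^\alpha|\le\|f\|_\sigma A_k\|x\|_2^k$. Thus every $f\in\mathcal H_\sigma$ admits $p\in\mathcal P_{M_2}$ with

$$\|f-\varphi p\|_\infty\le A_{M_1}\tau_n\|f\|_\sigma.\tag{4.2}$$

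For (i), fix $\delta>0$ and take $u,v,L_i$ as in the proof of Theorem 3.9. Put $\widetilde L_i=\varphi L_i/\varphi(X_i)$. Comparison with the interpolant $\sum_iY_i\widetilde L_i$ and (4.1) give $\|f\|_\sigma\le ne^{(C+1)m}/A_{M_1}$. By (4.2), the interpolant

$$g=\varphi p+\sum_i\big(Y_i-\varphi(X_i)p(X_i)\big)\widetilde L_i\in\varphi\mathcal P_{M_2}$$

satisfies $\|f-g\|_\infty\le\tau_ne^{O(m)}\le1$. Lemma 3.8, with $V=\varphi\mathcal P_{M_2}$, gives $\Delta(f)\le\delta$ w.h.p.

For (ii), take $u,v,\theta'$ and the polynomial $q$ of (3.11) from the proof of Theorem 3.10. The function $e^m\varphi q$ satisfies the margin constraints. By (4.1) and (4.2), $\|f-\varphi p\|_\infty<1/2$ for some $p\in\mathcal P_{M_2}$. Now apply Lemma 2.3, as in that proof, to the sets $\{y\varphi(x)p(x)-1/2\le0\}$. ∎

**Remark 4.5.** The results are asymptotic in $n$, with constants that depend on $d$. They make no numerical prediction for the Wisconsin dataset and do not contradict the experiments in [1]. All but one of the training accuracies reported there are below 100%, so those runs stopped at points that do not solve $\mathsf H\beta=\mathsf T$.

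## 5. Conclusion

For inputs with a bounded density in fixed dimension, the minimum-norm solution of the ELM split feasibility problem with Radbas or sine nodes asymptotically classifies at chance level wherever the labels are noisy. No choice of width or of the $\ell_1$-$\ell_2$ constraint prevents this while the problem remains solvable. With margin inequalities, the same networks fit every training label and have a test error bound that vanishes with the Bayes error. The Gaussian kernel shows the same dichotomy. For the sigmoid we have proved these conclusions only for small input weights, and the case of an arbitrary fixed scale remains open.
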